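\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\WW}{\mathcal W}
\newcommand{\VV}{\mathcal V}
\newcommand{\ddt}{\tfrac{d}{dt}}

\title{A sharp exponential coupling threshold for mixed-mode oscillations in a mean-field FitzHugh--Nagumo model with slow adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how strongly a large FitzHugh--Nagumo network must be coupled before it becomes, like a single neuron, unable to alternate spikes and small oscillations. We answer this question for the mean-field equation of Qui\~ninao and Touboul, which has coupling $1/\eps$ and diffusion $\eps$ on the adaptation variable. The adaptation rate $a$ tends to zero, $\eps=O(a)$, the cell is in the supercritical range, and the input is near the onset of spiking. The threshold is exponentially large: $1/\eps=\exp((R_*/5+o(1))/a)$, where $R_*$ is an explicit integral along the repelling branch of the voltage nullcline. Above it, no solution alternates indefinitely between spikes and small oscillations separated by a fixed margin. Below it, such solutions exist in a window of inputs of exact order $\eps^5/a$, and we identify their extreme amplitudes. For suitable inputs, the mean voltage then realizes every sequence without two consecutive small oscillations, and the equation has positive topological entropy. The cause is the variance of the adaptation variable, which stores past activity and acts on the mean at order $\eps^5/a$.
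\end{abstract}

\section{Introduction}

Gap junctions tend to equalize the voltages of the cells they connect, and a population with strong electrical coupling is commonly pictured as one large neuron. For FitzHugh--Nagumo (FhN) cells, this picture restricts the possible rhythms. A single cell obeys the planar system
\begin{equation}\label{eq:cell}
\frac{dv}{dt}=-N(v)-x,\qquad \frac{dx}{dt}=-ax+bv,\qquad N(v)=v(v-1)(v-\lambda)-I,
\end{equation}
where $v$ is the voltage, $x$ the adaptation variable and $I$ the input. A planar orbit crosses a transversal segment in a monotone sequence of points. The cell therefore cannot produce mixed-mode oscillations, that is, a sustained alternation of spikes and small oscillations. We ask at which coupling strength the network inherits this restriction.

Large noisy networks of such cells are described by a nonlinear Fokker--Planck equation \cite{BFFT,BFT,MQT}. We work with the version introduced by Qui\~ninao and Touboul \cite{QT} to study a large coupling $J=1/\eps$:
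\begin{equation}\label{eq:pde}
\partial_tg=\partial_x\big((ax-bv)g+\eps\partial_xg\big)
+\partial_v\Big(\big(N(v)+x+\eps^{-1}(v-\alpha(t))\big)g+\partial_vg\Big),
\end{equation}
where $\alpha(t)=\int vg\,dx\,dv$ is the mean voltage. They showed that solutions concentrate as $\eps\to0$, and formally identified \eqref{eq:cell} as the motion of the concentration point. In simulations of finite networks with small $a$, they also observed irregular mixed-mode patterns near the onset of spiking.

Concentration has since been quantified for a spatially extended variant of the model, with an error of order $\eps e^{Ct}$ between the mean and the limiting dynamics \cite{BF,BB}. Lu\c con and Poquet \cite{LP1,LP2} constructed stable periodic solutions when the intrinsic dynamics is slow compared with coupling and noise. Faugeras and Veltz \cite{FV} recently justified the local bifurcation analysis of stationary solutions at arbitrary coupling. These results do not decide when mixed-mode oscillations are possible.

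The work closest to ours is that of Zaks, Sailer, Schimansky-Geier and Neiman \cite{Zaks}. For an FhN network with noisy adaptation and moderate coupling, they found mixed-mode and chaotic activity in simulations and in a Gaussian closure. They also recognized the variance of the adaptation as a second slow variable, an idea on which we rely. Mixed-mode oscillations occur as well in mean-field Wilson--Cowan networks, whose means satisfy closed equations \cite{TKD}. For ordinary differential equations, see \cite{KPK,Des} on canard-induced mixed-mode oscillations and \cite{Hai} on canard-induced horseshoes.

We show, without any closure, that for slow adaptation the answer for \eqref{eq:pde} is given by a sharp threshold on $a\log J$. The assumptions are stated in (H) below. The mean of the network obeys a planar system up to a correction of order $\eps^5/a$. This correction remembers recent spikes and opposes the next one. The repelling branch of the voltage nullcline amplifies it by a factor of at most about $e^{R_*/a}$, and mixed-mode oscillations disappear when the two exponential orders balance.

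The paper is organized as follows. Section~\ref{sec:model} gives the setting and the main results. In section~\ref{sec:bounds} we prove uniform moment bounds and isolate the memory term. Section~\ref{sec:fold} describes the passage of the mean along the repelling branch. We deduce the obstructions to mixed-mode oscillations in section~\ref{sec:no}, and construct periodic and chaotic solutions in section~\ref{sec:yes}.

\section{The mean-field model with slow adaptation}\label{sec:model}

\subsection{Setting and definitions}

By a solution of \eqref{eq:pde} we mean the family of laws of the process
\begin{equation}\label{eq:sde}
\begin{cases}
dv_t=\big(-N(v_t)-x_t-\eps^{-1}(v_t-\E v_t)\big)dt+\sqrt2\,dW_t,\\
dx_t=(-ax_t+bv_t)\,dt+\sqrt{2\eps}\,dB_t,
\end{cases}
\end{equation}
where $W,B$ are independent Brownian motions and the initial law has moments of all orders. The drift is polynomial, one-sided Lipschitz in the state and Lipschitz in the law. Hence \eqref{eq:sde} has a unique global solution, with all moments locally bounded in time \cite{RST}. Synchronous coupling shows that it depends continuously on the initial law in the Wasserstein distance $W_2$.

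Let
\[
c=\sqrt{\lambda^2-\lambda+1},\qquad v_*=\frac{1+\lambda-c}{3},\qquad f(w)=cw^2-w^3,\qquad \bar w=\frac{2c}3 .
\]
Then $N(v_*+w)=N(v_*)-f(w)$, and the folds of the voltage nullcline are at $v_*$ and $v_*+\bar w$. Throughout the paper we make the following assumption.

\medskip
\noindent\textbf{(H)} The numbers $\lambda$ and $\gamma=b/a$ are fixed, and $\gamma\ge 2c^2/3$. The rate $a>0$ tends to $0$, and $\eps=\eps(a)>0$ satisfies
\[
\eps=O(a),\qquad a\log(1/\eps)\longrightarrow\kappa\in[0,\infty].
\]

\noindent The condition on $\gamma$ is what we call the supercritical range. Its role appears in Lemma~\ref{lem:cubic}. The equilibrium of \eqref{eq:cell} lies on the lower fold when $I$ equals $I_*=v_*(v_*-1)(v_*-\lambda)+\gamma v_*$. We set $\mu=I_*-I$ and always consider inputs in the fixed interval
\begin{equation}\label{eq:inputs}
|\mu|\le\bar\mu:=\tfrac12\big(\gamma\bar w-f(\bar w)\big).
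\end{equation}
At $\mu=-\bar\mu$ the equilibrium is midway between the two folds.

For $w<\bar w$, define the slow velocity and the slow divergence integral
\begin{equation}\label{eq:R}
V_0(w)=\frac{\gamma-cw+w^2}{2c-3w}>0,\qquad
R(w)=\int_0^w\frac{f'}{V_0}=\int_0^w\frac{s(2c-3s)^2}{\gamma-cs+s^2}\,ds ,
\end{equation}
and let $R_*=R(\bar w)$. Note that $f'V_0=\gamma w-f$. The function $R$ decreases on $(-\infty,0]$, increases on $[0,\bar w]$, and has a nondegenerate minimum at $0$. For $s\in[0,\bar w]$ we denote the three roots of $f(w)=f(s)$ by
\[
\check s\le s\le\hat s .
\]
Thus $\hat s$ decreases from $c$ to $\bar w$ as $s$ increases. Finally, $s_\kappa\in[0,\bar w]$ is defined by
\[
R(s_\kappa)=\min(5\kappa,R_*).
\]

An \emph{excursion} of a solution is a bounded connected component of $\{t:\alpha(t)>v_*\}$. Its \emph{height} is the maximum of $\alpha-v_*$ on it. Given a margin $\eta>0$, an excursion is an \emph{$\eta$-small oscillation} if its height is at most $\bar w-\eta$, and an \emph{$\eta$-spike} if its height is at least $\bar w+\eta$. A solution is \emph{$\eta$-mixed} if it has excursions of both kinds at arbitrarily large times.

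All constants and all terms $O(\cdot)$ are uniform as $a\to0$, and $o(1)$ refers to this limit. They may depend on quantities fixed beforehand, such as $\eta$ or the order of a moment.

\subsection{Summary of the main results}

The first result restricts the inputs at which mixed-mode oscillations can occur, and their amplitudes. It requires no concentration of the initial law.

\begin{theo}\label{th:no}
Assume (H) and let $\eta>0$. There is $C$ such that the following holds for all small $a$.
\begin{enumerate}
\item The inputs satisfying \eqref{eq:inputs} for which \eqref{eq:pde} has an $\eta$-mixed solution lie in an interval of length $C\eps^5/a$.
\item From some time on, all excursions of such a solution have heights in $(s_\kappa-\eta,\hat s_\kappa+\eta)$.
\end{enumerate}
In particular, if $\kappa\ge R_*/5$, no input satisfying \eqref{eq:inputs} admits an $\eta$-mixed solution.
\end{theo}

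The second result shows that both restrictions are sharp.

\begin{theo}\label{th:yes}
Assume (H) with $\kappa<R_*/5$, and let $\eta>0$. There is $C$ such that, for all small $a$, there is an interval of inputs $I=I_*+O(a)$, of length at least $\eps^5/(Ca)$, for which \eqref{eq:pde} has a periodic solution with two excursions per period. Their heights are within $\eta$ of $s_\kappa$ and of $\hat s_\kappa$ respectively.
\end{theo}

Under (H) and \eqref{eq:inputs}, mixed-mode oscillations with a fixed margin therefore survive the limit $a\to0$ if and only if
\begin{equation}\label{eq:threshold}
\lim a\log J<\frac15\int_0^{2c/3}\frac{s(2c-3s)^2}{\gamma-cs+s^2}\,ds .
\end{equation}
The third result shows that chaotic solutions exist up to the same threshold.

\begin{theo}\label{th:chaos}
Assume (H) with $\kappa<R_*/5$. There are $\eta,C>0$ such that, for all small $a$, the following holds on an interval of inputs $I=I_*+O(a)$ of length at least $\eps^5/(Ca)$. Equation \eqref{eq:pde} has a $W_2$-compact, forward invariant set $\WW$, on which the variance of the voltage is at most $6\eps$, with these properties.
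\begin{enumerate}
\item Let $(\omega_i)\in\{S,L\}^{\mathbb Z}$ contain no two consecutive letters $S$. There is a solution in $\WW$, defined for all $t\in\R$, whose $i$-th excursion is an $\eta$-small oscillation if $\omega_i=S$ and an $\eta$-spike if $\omega_i=L$. It can be chosen periodic if the sequence is periodic.
\item The time-one map on $\WW$ has topological entropy at least $a/C$.
\end{enumerate}
If $\kappa=0$ and $\eta'>0$ is given, one can also require the small oscillations to have heights at most $\eta'$, and the spikes to have heights at least $c-\eta'$.
\end{theo}

The simulations of the transition in \cite{QT} use $\lambda=4$ and $\gamma=10$, with $\eps$ comparable to $a$. These values of $\lambda$ and $\gamma$ satisfy (H), and give $I_*\approx5.53$ and $R_*/5\approx0.66$.

\section{Uniform bounds and the memory of the network}\label{sec:bounds}

We separate the mean from the fluctuations by setting
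\[
w=\E v-v_*,\qquad y=\E x+N(v_*),\qquad u=v-\E v,\qquad z=x-\E x,\qquad M_{jk}=\E[u^jz^k].
\]
The mean satisfies
\begin{equation}\label{eq:mean}
\ddt w=f(w)-y+F,\qquad \ddt y=a(\gamma w-y+\mu),\qquad F=(c-3w)M_{20}-M_{30}.
\end{equation}
The drift of $u$ is $-u/\eps-z+f(w+u)-\E f(w+u)$, so It\^o's formula gives
\begin{equation}\label{eq:moments}
\begin{aligned}
\ddt M_{jk}={}&-\Big(\frac j\eps+ka\Big)M_{jk}-jM_{j-1,k+1}+kbM_{j+1,k-1}\\
&+j(j-1)M_{j-2,k}+\eps k(k-1)M_{j,k-2}+jQ_{jk},\\
Q_{jk}={}&f'(w)M_{jk}+(c-3w)(M_{j+1,k}-M_{20}M_{j-1,k})-(M_{j+2,k}-M_{30}M_{j-1,k}).
\end{aligned}
\end{equation}
Here $M_{00}=1$ and $M_{10}=M_{01}=0$. For $j\ge1$, we call \emph{source} the sum of all terms on the right other than $-(j/\eps)M_{jk}$.

Let $Z=\eps/a$, so that $\eps\le Z=O(1)$. If $f$ is replaced by $0$, then $(u,z)$ is an Ornstein--Uhlenbeck process. Denote by $G_{jk}$ the moments of its stationary Gaussian law. From
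\[
G_{20}=\eps(1-G_{11}),\qquad(\eps^{-1}+a)G_{11}=bG_{20}-G_{02},\qquad G_{02}=Z+\gamma G_{11},
\]
we get $G_{20}\sim\eps$, $G_{02}\sim Z$ and $G_{11}=-\eps Z+O(\eps^2)$. By Wick's formula, $G_{jk}=O(\eps)$ for $j\ge1$. The differences $X_{jk}=M_{jk}-G_{jk}$ satisfy the differential equations in \eqref{eq:moments}, with the same terms $Q_{jk}$. In particular,
\begin{equation}\label{eq:slowmom}
\ddt X_{0k}=-ka\big(X_{0k}-\gamma X_{1,k-1}-(k-1)ZX_{0,k-2}\big).
\end{equation}
The \emph{memory} $\zeta$ and its strength $\delta$ are defined by
\[
\zeta=\frac{X_{02}}{\gamma\eps^2Z},\qquad \delta=\frac{\gamma\eps^5}{a}.
\]
Under (H), $\delta=O(a^4)$ and $a\log(1/\delta)\to5\kappa$. We identify a law with the pair formed by $(w,y)$ and the law of $(u,z)$.

\begin{lem}\label{lem:box}
For small $a$ there are a rectangle $\mathcal R=\{|w|\le A,\ |y|\le\gamma A+\bar\mu+1\}$, with $A\ge2c$ fixed, and a compact convex set $\VV$ of centered laws, such that $\WW=\mathcal R\times\VV$ is forward invariant. On $\VV$ we have $M_{20}\le6\eps$ and
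\begin{equation}\label{eq:box}
\begin{gathered}
M_{jk}=O(\eps)\ \ (j\ge1),\qquad M_{j1}=O(\eps^2)\ \ (j\ge2),\\
X_{20},X_{1k},X_{0k}=O(\eps^2),\qquad X_{11},X_{02}=O(\eps^2Z).
\end{gathered}
\end{equation}
Every solution eventually has its mean in $\mathcal R$ and satisfies any given finite number of these bounds. The constants can be chosen so that $\zeta(\VV)$ contains any prescribed bounded interval.
\end{lem}

\begin{proof}
\emph{Step 1 (Moment bounds).} Let $p$ be even, $U=\|u\|_p^2$ and $Y=\|z\|_p^2$. Since $f'\le c^2/3$, the functions $u^{p-1}$ and $c^2u/3-f(w+u)$ are both nondecreasing in $u$. Their covariance is nonnegative, which gives
\[
\operatorname{Cov}\big(u^{p-1},f(w+u)\big)\le\tfrac{c^2}{3}\,\E u^p .
\]
It\^o's formula and the inequalities of H\"older and Young then yield
\begin{align*}
\ddt U&\le-2\big(\eps^{-1}-\tfrac{c^2}3\big)U+2\sqrt{UY}+2p\le-U/\eps+2\eps Y+2p,\\
\ddt Y&\le-2aY+2b\sqrt{UY}+2p\eps\le a(-Y+\gamma^2U+2pZ).
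\end{align*}
For $a$ small, independently of $p$, the quantity $\max\{U/(3p\eps),Y/(3pZ)\}$ therefore decreases at a rate bounded below whenever it is at least $1$. Hence the bounds
\begin{equation}\label{eq:Lp}
\|u\|_p^2\le3p\eps,\qquad\|z\|_p^2\le3pZ
\end{equation}
are preserved, and eventually hold for each $p$. They imply $M_{jk}=O(1)$ and $F=O(\eps(1+|w|))$. By \eqref{eq:mean}, the motion points strictly inward on the boundary of $\mathcal R$ for every large $A$. We fix such an $A$.

\emph{Step 2 (Refinement).} Suppose that $\ddt X=-\omega(X-\tilde X)$ with $\omega>0$ and $|\tilde X|\le e$. For any $e'>e$, the bound $|X|\le e'$ is preserved and eventually holds. We apply this remark in the following order, each time using only bounds already obtained.
\begin{enumerate}
\item[(a)] All sources are $O(1)$, so $M_{jk}=O(\eps)$ for $j\ge1$.
\item[(b)] By \eqref{eq:slowmom} and induction on $k$, $X_{0k}=O(\eps)$.
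\item[(c)] The sources of $X_{20}$, of $X_{1k}$, and of $M_{j1}$ for $j\ge2$ are now $O(\eps)$. These quantities are therefore $O(\eps^2)$.
\item[(d)] By \eqref{eq:slowmom} again, $X_{0k}=O(\eps^2)$.
\item[(e)] Since $Q_{11}=f'(w)M_{11}+(c-3w)M_{21}-M_{31}$, we now have
\begin{equation}\label{eq:X11}
\ddt X_{11}=-X_{11}/\eps-\eps Zf'(w)+O(\eps^2).
\end{equation}
Thus $X_{11}=O(\eps^2Z)$, and then $X_{02}=O(\eps^2Z)$ by \eqref{eq:slowmom}.
\end{enumerate}
No further smallness of $a$ is used here, and each constant may be enlarged before the next one is chosen.

Let $\VV$ be the set of centered laws satisfying \eqref{eq:Lp} for all even $p$ and all the bounds in (a)--(e). These are linear inequalities on moments, so $\VV$ is convex and weakly compact. On $\VV$, weak convergence implies convergence of all moments, and convergence in $W_2$.

Finally, replace the variance $G_{02}$ of the reference Gaussian by $G_{02}+\gamma\eps^2Z\zeta$, with $\zeta$ in a given bounded interval. By Wick's formula, the resulting Gaussian satisfies all the above bounds once the constants are large enough.
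\end{proof}

We now pass to the slow time $\tau=at$, denote $d/d\tau$ by a dot, and write
\[
n(w)=-f'(w)=3(w-c/3)^2-c^2/3 .
\]

\begin{prop}\label{prop:red}
There is a polynomial $P$ in three variables, depending on $a$ but with bounded degree and coefficients, such that
\begin{equation}\label{eq:red}
\begin{cases}
a\dot w=f(w)-y+\eps P(w,y,a\mu)+\delta(c-3w)\zeta+O(a\delta),\\
\dot y=\gamma w-y+\mu,\\
\dot\zeta=2(n(w)-\zeta)+O(a).
\end{cases}
\end{equation}
This holds for $t\ge1$ for solutions starting in $\WW$, and from some time on for every solution. In $\WW$, both $\zeta$ and $\dot\zeta$ are $O(1)$ at all times.
\end{prop}

\begin{proof}
By \eqref{eq:slowmom}, $\dot\zeta=-2\zeta+2X_{11}/(\eps^2Z)$, which is bounded in $\WW$. Since $dw/dt=O(1)$, equation \eqref{eq:X11} gives $X_{11}=\eps^2Zn(w)+O(\eps^3)$ after any fixed positive time. As $\eps/Z=a$, this proves the third equation.

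Call a quantity \emph{planar to order $r$} if, after a short fixed waiting time, it equals a polynomial in $(w,y,a\mu)$ up to $O(\eps^r)$. The polynomial must have bounded degree and coefficients, and must not depend on $\mu$ or on the solution. Sums and products preserve this property. We use the following rule, for $r,j\ge1$.

\smallskip
\emph{If $X$ is bounded, $\ddt X=-(j/\eps)X+Y$, $Y$ is planar to order $r$, and $F$ is planar to order $r-1$, then $X$ is planar to order $r+1$, with coefficients $O(\eps)$.}
\smallskip

To prove it, let $P_Y$ and $P_F$ be the polynomials representing $Y$ and $F$. Set
\[
\mathcal D=(f-y+P_F)\partial_w+a(\gamma w-y+\mu)\partial_y,\qquad
P_X=\sum_{i=0}^{r-1}(-1)^i(\eps/j)^{i+1}\mathcal D^iP_Y .
\]
Along the solution, $\ddt P_X=\mathcal DP_X+O(\eps^r)=-(j/\eps)P_X+Y+O(\eps^r)$. Thus $X-P_X$ is $O(\eps^{r+1})$ up to a transient $O(e^{-t/\eps})$, and the rule follows.

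By \eqref{eq:box}, all moments are planar to order $1$, and the $M_{0k}$ are planar to order $2$. Applying the rule to \eqref{eq:moments} with $r=1$ and then $r=2$ shows that all $M_{jk}$ with $j\ge1$ are planar to order $3$.

If $j\ge2$ and $k\le1$, the source of $M_{jk}$ contains no $M_{0l}$ with $l\ge2$. These moments are therefore planar to order $4$. If $j\ge3$, the source of $M_{j0}$ contains only moments of this last kind and $M_{10}=0$. Hence $M_{j0}$ is planar to order $5$.

The memory enters through $M_{11}$ and $M_{20}$. We have
\begin{align*}
\ddt(M_{11}+\eps X_{02})&=-\tfrac1\eps(M_{11}+\eps X_{02})-aM_{11}-G_{02}+bM_{20}+Q_{11}+\eps\ddt X_{02},\\
\ddt(M_{20}-\eps^2X_{02})&=-\tfrac2\eps(M_{20}-\eps^2X_{02})-2(M_{11}+\eps X_{02})+2+2Q_{20}-\eps^2\ddt X_{02},
\end{align*}
and $\ddt X_{02}=O(\eps^2)$. By the rule, $M_{11}+\eps X_{02}$ is planar to order $4$, and then $M_{20}-\eps^2X_{02}$ is planar to order $5$. Consequently
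\[
F=\eps P(w,y,a\mu)+(c-3w)\eps^2X_{02}+O(\eps^5).
\]
Since $\eps^2X_{02}=\delta\zeta$ and $\gamma\eps^5=a\delta$, this is the first equation. We used only finitely many moments and finitely many waiting times, whose sum can be taken less than $1$.
\end{proof}

\section{Passage along the repelling branch}\label{sec:fold}

The planar part of \eqref{eq:red} is
\begin{equation}\label{eq:planar}
a\dot w=f(w)-y+\eps P(w,y,a\mu),\qquad\dot y=\gamma w-y+\mu .
\end{equation}
The term $\eps P$ may be far larger than the memory term. We remove it by measuring distances from an exact canard orbit of \eqref{eq:planar}. Such orbits, and the role of the integral $R$, are classical \cite{BCDD,DR,KS}. We give direct proofs because we need estimates that tolerate the error terms in \eqref{eq:red}.

We start with a property of the cubic. For $s\in(0,\bar w)$ and $y=f(s)$, let $\bar n(s)$ be the average of $n(w)$ over the two points $w\in\{\check s,s\}$, with weights proportional to $1/|\gamma w-y|$. These weights are the times per unit height that the slow flow spends at the two points.

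\begin{lem}\label{lem:cubic}
On $(0,\bar w)$, the function $\bar n$ is positive and increasing, and $R(\check s)>R(s)$.
\end{lem}

\begin{proof}
Since $\check s<y/\gamma<s$, the average $\bar n(s)$ is the value at $y/\gamma$ of the affine function that agrees with $n$ at $\check s$ and $s$. From $\check s+s=c-\hat s$ and $\check ss\hat s=-y$, this function is
\[
n(w)-3(w-\check s)(w-s)=(c-3\hat s)w+3y/\hat s .
\]
Therefore $\bar n(s)=f(s)\big(3/\hat s-(3\hat s-c)/\gamma\big)$. The bracket is strictly increasing in $s$ and starts from $3/c-2c/\gamma\ge0$. This proves the first claim.

On the nullcline, $n(w)/(\gamma w-y)=-1/V_0(w)$. Thus $\bar n(s)>0$ means $1/V_0(\check s)>1/V_0(s)$. Integrating with respect to $y$ gives $R(\check s)>R(s)$.
\end{proof}

Fix $w^\sharp\in(0,\bar w)$. In each application it is taken larger than the finitely many points of $(0,\bar w)$ under consideration. Given $h\in C^1([-A,w^\sharp])$ and a number $\mu_0$, define the velocity and the residual
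\[
V=a^{-1}\big(f-h+\eps P(w,h,a\mu_0)\big),\qquad r=\gamma w-h+\mu_0-h'V .
\]
We call $(h,\mu_0)$ a \emph{reference curve} if $\mu_0$, $h-f$, $h'-f'$ and $V-V_0$ are all $O(a)$.

\begin{lem}\label{lem:coord}
Let $(h,\mu_0)$ be a reference curve. Set
\[
m=\mu-\mu_0,\qquad d=y-h(w)-\delta(c-3w)\zeta,\qquad k_0=c+\frac{3\gamma}{2c}.
\]
Whenever \eqref{eq:red} holds and $w\le w^\sharp$, we have $d=y-f(w)+O(a)$ and
\begin{gather}
a\dot w=aV_0(w)-(1+O(a))d+O(a^2),\qquad
\dot d=\Big(\frac{f'(w)}a+O(1)\Big)d+q,\label{eq:wd}\\
q=r(w)+(1+O(a))m+\delta\big(k_0\zeta+O(|w|+a)\big).\label{eq:q}
\end{gather}
The same formulas, with $\delta$ replaced by $0$, hold for \eqref{eq:planar} on bounded subsets of $\{-A\le w\le w^\sharp\}$.
\end{lem}

\begin{proof}
Substituting $y=h+d+\delta(c-3w)\zeta$ in \eqref{eq:red} gives
\[
\dot w=V-(1+O(a))\,d/a+O(\delta+a|m|),\qquad
\dot y=h'V+r+m-d-\delta(c-3w)\zeta .
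\]
Insert these expressions in $\dot d=\dot y-(h'-3\delta\zeta)\dot w-\delta(c-3w)\dot\zeta$, and use $h'=O(|w|+a)$. We obtain \eqref{eq:wd} with
\[
q=r+(1+O(a))m+\delta\big(3V\zeta-(c-3w)(\zeta+\dot\zeta)+O(|w|+a)\big).
\]
Finally, $V=\gamma/(2c)+O(|w|+a)$ and $\zeta+\dot\zeta=-\zeta+O(|w|+a)$.
\end{proof}

We shall often use the following consequence of \eqref{eq:wd}:
\begin{equation}\label{eq:forward}
d\le a^2\quad\Longrightarrow\quad\dot w\ge1/C>0 .
\end{equation}

\begin{lem}\label{lem:tube}
Suppose that \eqref{eq:wd} holds with $q=O(a^2)$. Suppose that at some time $|d|\le a^2$ and $w=w_0$, with $w_0$ negative and bounded away from $0$. Then $|d|\le a^2$ and $\dot w=V_0(w)+O(a)$ until either $w=w^\sharp$, or $|d|$ crosses $a^2$ transversally at some $w\ge\sqrt a$. Up to that time,
\begin{equation}\label{eq:duhamel}
d(w)=e^{R(w)/a}\Big(e^{-R(w_0)/a+O(1)}d(w_0)+\int_{w_0}^we^{-R(s)/a+O(1)}q\,ds\Big).
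\end{equation}
\end{lem}

\begin{proof}
In the tube $|d|\le a^2$ we have $\dot w=V_0+O(a)$, so we can use $w$ as the independent variable. Then $d'=(R'(w)/a+O(1))d+q/\dot w$, which gives \eqref{eq:duhamel}. If $|d|=a^2$ and $|w|\ge\sqrt a$, the term $f'(w)d/a$ dominates in \eqref{eq:wd}, so the derivative of $|d|$ has the sign of $w$. If $|w|\le\sqrt a$, formula \eqref{eq:duhamel} gives $|d|=O(a^{5/2})$.
\end{proof}

\begin{lem}\label{lem:canard}
For small $a$ there is a reference curve with $r=0$.
\end{lem}

\begin{proof}
The pair $(h_0,0)$ with $h_0=f+\eps P(w,f,0)-aV_0$ is a reference curve. Since $f'V_0=\gamma w-f$, its residual $r_0$ is $O(a)$, as is each derivative of $r_0$. The only zero of $f'$ on $[-A,w^\sharp]$ is a simple zero at $0$. Hence $k=(r_0-r_0(0))/f'$ is $O(a)$ in $C^1$.

Put $h_1=h_0-ak$ and $\mu_1=-r_0(0)$. This changes the velocity by $k+O(a^2)$. The new residual is therefore $r_0-r_0(0)-f'k+O(a^2)=O(a^2)$.

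Now solve \eqref{eq:planar} with $\mu=\mu_1+m$ and $|m|\le Ca^2$, starting from $(-A,h_1(-A))$, and let $d=y-h_1(w)$. If $C$ is large and $m=\pm Ca^2$, then $\pm q\ge a^2$. By \eqref{eq:duhamel}, the orbit leaves the tube through $d=\pm a^2$ before reaching $w^\sharp$. By transversality, the two kinds of exit occur on disjoint open sets of values of $m$. So for some $m$ there is no exit before $w^\sharp$.

That orbit is a graph $y=h(w)=h_1(w)+d(w)$, with $|d|\le a^2$, $d'=O(a)$ and $\dot w=V_0+O(a)$. Together with $\mu_0=\mu_1+m$, it is the required reference curve.
\end{proof}

From now on, $d$, $m$ and $q$ refer to the curve of Lemma~\ref{lem:canard}.

\section{Obstructions to mixed-mode oscillations}\label{sec:no}

In this section we take an arbitrary solution and discard an initial time interval, so that \eqref{eq:red} holds.

\begin{lem}\label{lem:barrier}
Fix $s\in(0,w^\sharp)$ and $\ell>R(s)$. Suppose that $\gamma s-f(s)+\mu$ is bounded below by a positive constant. For small $a$ the following holds.
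\begin{enumerate}
\item[(i)] If $q\le e^{-\ell/a}$, then after an excursion of height at least $s$, all excursions have height at least $s$.
\item[(ii)] If $q\ge-e^{-\ell/a}$, then after any excursion, all excursions have height at most $\hat s+o(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:cubic}, we can choose $w_0\in(\check s,0)$ with $R(s)<R(w_0)<\ell$. Define a barrier by $\beta(w)=a^2$ for $w\le w_0$, and
\[
\beta(w)=a^2\exp\Big(\frac{R(w)-R(w_0)}a+K(w-w_0)\Big)\qquad\text{for }w_0\le w\le s .
\]
For fixed $K$ and small $a$, we have $e^{-\ell/a}\le\beta\le a^2$. Suppose that $\pm q\le e^{-\ell/a}$. At a point where $\pm d=\beta(w)$ we have $\dot w=V_0+O(a)$. By \eqref{eq:wd}, the derivative of $\pm d-\beta(w)$ there is at most
\[
(C-KV_0/2)\beta\quad\text{if }w\ge w_0,\qquad (f'(w)/a+C)\beta\quad\text{if }w<w_0,
\]
with $C$ independent of $K$. Both are negative if $K$ is large and $a$ is small. Thus the inequality $\pm d\le\beta(w)$ is preserved while $w\le s$.

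Fix also $s'\in(0,s)$ so close to $s$ that
\begin{equation}\label{eq:up}
\dot y>0\qquad\text{whenever }w\ge s'\text{ and }y\le f(s).
\end{equation}

(i) At the last time of the given excursion at which $w=s$, we have $\dot w\le0$, and so $y\ge f(s)-O(a)$. By \eqref{eq:up}, this bound still holds when $w$ next reaches $s'$. Fix $w_1\in(\check s,w_0)$. On $[w_1,s']$, the function $f-f(s)$ is bounded above by a negative constant. Hence $w$ decreases from $s'$ to $w_1$ in a slow time $O(a)$.

Before another excursion begins, $w$ must cross $[w_1,w_0]$ from left to right. We claim that $d\le a^2$ at some moment of this crossing. Otherwise $\dot w\le C$, so the crossing lasts at least $1/C$, while $\dot d\le-d/(Ca)$ throughout. This would make $d$ exponentially small, a contradiction. From that moment on, $d\le\beta(w)$, and by \eqref{eq:forward} $w$ increases until it reaches $s$. We conclude by induction.

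(ii) At the end of an excursion, and whenever $w$ enters $\{w\le s\}$ from the right, we have $\dot w\le0$, hence $d>0$. So after the end of an excursion, $d\ge-\beta(w)$ whenever $w\le s$. In particular $y\ge f(s)-O(a)$ whenever $w=s$, and by \eqref{eq:up} also whenever $w\ge s$. For any fixed $\eta>0$, this gives $\dot w<0$ at $w=\hat s+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:no}]
\emph{Step 1 (The input).} Choose $s\in(0,\bar w)$ so close to $\bar w$ that
\[
s>\bar w-\eta,\qquad \hat s<\bar w+\eta,\qquad \gamma s-f(s)>\bar\mu .
\]
By \eqref{eq:q}, there is $C_0$ such that $q\le0$ if $m\le-C_0\delta$, and $q\ge0$ if $m\ge C_0\delta$. In the first case, Lemma~\ref{lem:barrier}(i) shows that no $\eta$-small oscillation follows an $\eta$-spike. In the second case, Lemma~\ref{lem:barrier}(ii) shows that there are eventually no $\eta$-spikes. An $\eta$-mixed solution therefore requires $|m|<C_0\delta$. This proves the first assertion, and gives $\mu=O(a)$ and $q=O(\delta)$.

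\emph{Step 2 (The heights when $\kappa>0$).} Choose $s\in(0,s_\kappa)$ with $s>s_\kappa-\eta$ and $\hat s<\hat s_\kappa+\eta$. Then choose $\ell\in(R(s),5\kappa)$. For small $a$ we have $|q|\le e^{-\ell/a}$, so both parts of Lemma~\ref{lem:barrier} apply. After an $\eta$-spike, all heights lie in $[s,\hat s+o(1)]$.

\emph{Step 3 (The heights when $\kappa=0$).} Here $s_\kappa=0$ and $\hat s_\kappa=c$, so only the upper bound needs proof. Fix a small $\rho>0$. At the end of an excursion, $y\ge-O(a)$. The inequality $y\ge-2\gamma\rho$ is preserved while $w\ge-\rho$. On entering $\{w\le-\rho\}$ we have $d>0$, and $d\ge-a^2$ is preserved there by \eqref{eq:wd}, so that $y>0$. Thus $y\ge-2\gamma\rho$ at all later times. It follows that $w\le c+O(\rho)+o(1)$.

If $\kappa\ge R_*/5$, then $s_\kappa=\hat s_\kappa=\bar w$, and the second assertion is incompatible with being $\eta$-mixed.
\end{proof}

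\section{Periodic and chaotic mixed-mode solutions}\label{sec:yes}

We now assume $\kappa<R_*/5$, so that $s_\kappa<\bar w$. We first compute how one oscillation changes the memory in the limit $a\to0$, and then transfer this information to \eqref{eq:pde}.

\subsection{The memory along singular cycles}

Consider the slow flow $\dot y=\gamma w-y$ on the nullcline $y=f(w)$, with instantaneous horizontal jumps. For $s\in[0,\bar w]$ we define two singular cycles. Both start from $w=0$ and climb the middle branch up to $w=s$.
\begin{itemize}
\item The cycle $S_s$ then jumps to $\check s$ and descends the left branch to $0$.
\item The cycle $L_s$ jumps to $\hat s$, climbs the right branch to the fold $\bar w$, jumps to $-c/3$, and descends the left branch to $0$.
\end{itemize}
Solving $\dot\zeta=2(n(w)-\zeta)$ along them defines increasing affine maps $\Phi^S_s$ and $\Phi^L_s$, which depend continuously on $s$. Apart from $\Phi^S_0=\mathrm{id}$, they are strict contractions. We denote their fixed points by $p_S(s)$ and $p_L(s)$. The two cycles coincide at $s=\bar w$, and we write $\bar p=p_S(\bar w)=p_L(\bar w)$.

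The next lemma says that larger oscillations leave a larger memory.

\begin{lem}\label{lem:mono}
The function $p_S$ is strictly increasing on $(0,\bar w]$, with limit $0$ at $0$. The function $p_L$ is strictly decreasing on $[0,\bar w]$.
\end{lem}

\begin{proof}
Let $s\in(0,\bar w)$ and $y=f(s)$. Given an initial value $\zeta$, let $\zeta_1$ be the value of the memory at the first jump, and set
\[
\psi(w)=\frac{n(w)-\zeta_1}{\gamma w-y}.
\]
Along each branch, $d\zeta/dy=2(n(w)-\zeta)/(\gamma w-y)$. Differentiating with respect to the height of the jump shows that $\partial_s\Phi^S_s(\zeta)$ has the sign of $\psi(s)-\psi(\check s)$. Likewise, $\partial_s\Phi^L_s(\zeta)$ has the sign of $\psi(s)-\psi(\hat s)$.

The first difference is a positive multiple of $\bar n(s)-\zeta_1$. Take $\zeta=p_S(s)$. Then $\zeta_1$ is the average of $n$ over the period preceding the jump, with weight $e^{2\tau}d\tau$. During this period the left branch, where $n>0$, is visited before the middle branch, where $n<0$. At each height $f(s')<y$, the exponential factor thus favors the negative value, and the weighted average of the two values is less than $\bar n(s')$. By Lemma~\ref{lem:cubic}, $\zeta_1<\bar n(s)$, and so $p_S'(s)>0$. Since $p_S(s)$ is an average of $n$ over $[\check s,s]$, it tends to $0$ with $s$. In particular $\bar p>0$.

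We claim that $\psi(s)<\psi(\hat s)$ for every $\zeta\ge0$. Note that $0<\gamma s-y<\gamma\hat s-y$. If $s\le c/3$, then $n$ decreases from $0$ on $[0,s]$, so $\zeta_1\ge n(s)$. Therefore
\[
\psi(s)\le\frac{n(s)-\zeta_1}{\gamma\hat s-y}<\psi(\hat s).
\]
If $s\ge c/3$, write
\[
\psi(w)=\frac{3(w-c/3)^2}{\gamma w-y}-\frac{\zeta_1+c^2/3}{\gamma w-y}.
\]
We have $\zeta_1\ge-c^2/3$ and $y/\gamma\le2c/9<c/3$. Hence $\psi$ is strictly increasing on $[c/3,\infty)$, which proves the claim.

So $\Phi_s^L(\zeta)$ is strictly decreasing in $s$ for $\zeta\ge0$. Since $p_L(\bar w)>0$, the fixed points $p_L(s)$ are positive and strictly decreasing.
\end{proof}

We shall tune the input so that a given value $\zeta_c$ of the memory separates spikes from small oscillations. We need sequences of cycles that bring this value back to itself. Consider the following conditions, for subintervals $[s_1,s_2]$ and $[s_3,s_4]$ of $(s_\kappa,\bar w)$.
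\begin{enumerate}
\item[(SL)] $\Phi^S_s(\zeta_c)<\zeta_c$ for all $s\in[s_1,s_2]$, and $\Phi^L_{s_\kappa}\Phi^S_s(\zeta_c)-\zeta_c$ has strictly opposite signs at $s_1$ and $s_2$.
\item[(L)] $\Phi^L_s(\zeta_c)-\zeta_c$ has strictly opposite signs at $s_3$ and $s_4$.
\end{enumerate}

\begin{lem}\label{lem:choice}
Each of the following can be achieved for all $\zeta_c$ in a nontrivial compact interval.
\begin{enumerate}
\item[(i)] Condition (SL), with $s_2$ arbitrarily close to $s_\kappa$.
\item[(ii)] Conditions (SL) and (L) together. If $\kappa=0$, then $s_2$ and $s_4$ can be taken arbitrarily small.
\end{enumerate}
\end{lem}

\begin{proof}
Let $p(s)$ be the fixed point of $\Phi^L_{s_\kappa}\Phi^S_s$. It is continuous on $[0,\bar w]$, and $p(0)=p_L(s_\kappa)$. For $s>0$, Lemma~\ref{lem:mono} gives $p_S(s)<p_L(s_\kappa)$, and therefore
\[
p_S(s)<p(s)<p_L(s_\kappa).
\]
The function $p$ is not constant on any interval. Indeed, if $p=p_0$ on an interval, then $\Phi^S_s(p_0)$ is constant there. It is analytic in $s\in(0,\bar w)$ and tends to $p_0$ as $s\to0$. We would get $p_S\equiv p_0$, contradicting Lemma~\ref{lem:mono}.

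Take any $s_0\in(s_\kappa,\bar w)$. Choose $s_1<s_2$ close to $s_0$ with $p(s_1)\ne p(s_2)$, and take $\zeta_c$ strictly between these two values. Since $p(s_0)>p_S(s_0)$, condition (SL) holds. This proves (i).

For (ii), take $s_0$ close to $\bar w$, so that $p(s_0)>\bar p$. Then $p(s_0)=p_L(s')$ for a unique $s'\in(s_\kappa,\bar w)$. Choose $s_3<s'<s_4$ first, and then $s_1,s_2$ close enough to $s_0$. Both conditions hold. If $\kappa=0$, we may instead take $s_0$ close to $0$. Then $p(s_0)$ is close to $p_L(0)$, and $s'$ is close to $0$.
\end{proof}

\subsection{The return map}

Fix one of the choices of Lemma~\ref{lem:choice}. Let $s_{\max}$ be the largest of the $s_i$ involved, and take $w^\sharp>s_{\max}$. We choose the input by
\begin{equation}\label{eq:mu}
\mu=\mu_0-k_0\delta\zeta_c,\qquad\text{so that}\qquad q=\delta\big(k_0(\zeta-\zeta_c)+O(|w|+a)\big).
\end{equation}
As $\zeta_c$ varies, $I=I_*+O(a)$ covers an interval of length proportional to $\delta$. All estimates below are uniform in $\zeta_c$.

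By Lemma~\ref{lem:cubic}, we can fix $w_\Sigma\in(\check s_1,0)$ with $R(w_\Sigma)>5\kappa$. Define the compact convex section
\[
\Sigma=\big\{g\in\WW:\ y=f(w_\Sigma),\ |w-w_\Sigma|\le|w_\Sigma|/2\big\}.
\]
For $g\in\Sigma$, solve $V_0\,d\zeta/dw=2(n(w)-\zeta)$ with the value $\zeta(g)$ at $w_\Sigma$, and let $\xi(g)$ be the value at $w=0$. Thus $\xi$ is a continuous affine function on $\Sigma$ that predicts the memory at the fold. By Lemma~\ref{lem:box}, we may assume that $\xi(\Sigma)\supset[\zeta_c-1,\zeta_c+1]$.

Away from the middle branch we only need the equations
\begin{equation}\label{eq:rough}
a\dot w=f(w)-y+O(a),\qquad\dot y=\gamma w-y+O(a),
\end{equation}
which hold at all times in $\WW$. They have three elementary consequences.
\begin{enumerate}
\item[(a)] Where $|f(w)-y|$ is bounded below, $w$ is monotone with speed of order $1/a$. Jumps therefore take a slow time $o(1)$ and change $y$ and $\zeta$ by $o(1)$.
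\item[(b)] Away from the folds, the motion points inward on the lateral sides of any fixed thin strip around an outer branch. Once near such a branch, the mean follows its slow flow up to $o(1)$.
\item[(c)] The upper fold is passed without delay. Indeed, $\dot y$ is bounded below by a positive constant when $w\ge c/2$ and $y$ is near $f(\bar w)$. Moreover $a\dot w\le-\rho/2$ once $y\ge f(\bar w)+\rho$ and $w\ge c/2$. Starting from the right branch at height $f(\bar w)-\rho$, the mean thus reaches $w=c/2$ in a slow time $O(\rho)+o(1)$, and then jumps to the left branch. Here $\rho>0$ is arbitrarily small.
\end{enumerate}

Start from $g\in\Sigma$. By (a), (b) and the contraction in \eqref{eq:wd}, after a slow time $o(1)$ we have $w=w_\Sigma+o(1)$ and $|d|<a^2$. Lemma~\ref{lem:tube} then applies. If the mean leaves the tube at an abscissa $s(g)<w^\sharp$, we say that $g$ has \emph{type $S$} when $d=a^2$ there, and \emph{type $L$} when $d=-a^2$. Set
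\[
\chi(g)=\begin{cases}w^\sharp-s(g)&\text{for type }S,\\ s(g)-w^\sharp&\text{for type }L,\\ 0&\text{if there is no such exit.}\end{cases}
\]
Since exits are transversal, $\chi$ is continuous on $\Sigma$.

\begin{lem}\label{lem:threshold}
Fix $\theta>0$. For small $a$, a state $g\in\Sigma$ has type $S$ if $\xi(g)\ge\zeta_c+\theta$, and type $L$ if $\xi(g)\le\zeta_c-\theta$. In both cases $s(g)=s_\kappa+o(1)$, uniformly in $g$.
\end{lem}

\begin{proof}
In the tube, $\zeta=\xi(g)+O(|w|)+o(1)$. By \eqref{eq:mu}, on a fixed neighborhood of $w=0$ the forcing $q$ has the sign of $\xi(g)-\zeta_c$ and modulus at least $k_0\theta\delta/2$. It is $O(\delta)$ everywhere. For $w\ge0$, the integral in \eqref{eq:duhamel} therefore has that sign, and its modulus is comparable to $\delta\sqrt a$. The initial term is negligible because $R(w_\Sigma)>5\kappa$. Hence $|d(w)|$ is comparable to $\delta\sqrt a\,e^{R(w)/a}$. It reaches $a^2$ when $R(w)=5\kappa+o(1)$.
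\end{proof}

\begin{lem}\label{lem:return}
Let $g\in\Sigma$ have type $S$ with $s=s(g)\in[s_1,s_2]$, or type $L$ with $s\le s_{\max}$. The solution makes exactly one excursion and then returns to $\Sigma$, at a state $\Psi(g)$, after a slow time bounded above and below. The map $\Psi$ is continuous on these sets of states. Uniformly in $g$:
\begin{itemize}
\item for type $S$, the height is $s+o(1)$ and $\xi(\Psi g)=\Phi^S_s(\xi(g))+o(1)$;
\item for type $L$, the height is $\hat s+o(1)$ and $\xi(\Psi g)=\Phi^L_s(\xi(g))+o(1)$.
\end{itemize}
\end{lem}

\begin{proof}
Up to the exit time $\tau_0$, the mean follows the slow flow and $w$ increases, by Lemma~\ref{lem:tube}. Fix a small $\rho>0$.

For type $S$, we have $\dot d\ge d/(Ca)$ while $|w-s|\le\rho$. Since $d$ is bounded, $w$ leaves this interval within a slow time $O(a\log(1/a))$. At that time $y=f(s)+o(1)$ and $d>0$, so $w=s-\rho$.

For type $L$, recall that $s\ge\sqrt a$. While $w\le s+\rho$, equations \eqref{eq:wd} and \eqref{eq:forward} preserve $d\le-a^2$ and give $\dot w\ge1/C$. Thus $f'(w)\ge(\tau-\tau_0)/C$, and
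\[
|d|\ge a^2\exp\big((\tau-\tau_0)^2/(Ca)\big).
\]
So $w$ reaches $s+\rho$ in a slow time $o(1)$, with $y=f(s)+o(1)$.

In both cases, (a)--(c) now show that the mean completes the corresponding singular cycle. It lands on the left branch above the height $f(w_\Sigma)$, because $\check s_1<w_\Sigma$. It then crosses this height transversally, with $w=w_\Sigma+o(1)$. This gives the return and its continuity. Since $\rho$ is arbitrary, it also gives the heights. The formulas for $\xi$ follow by integrating the third equation of \eqref{eq:red}.
\end{proof}

\subsection{Construction of the solutions}

We use the method of stretching along paths, due to Papini and Zanolin, and the cutting argument of Pireddu and Zanolin \cite{PZ}. We include the proof of the version needed here.

For $\theta\in(0,1/2)$, let $\Sigma_\theta=\{g\in\Sigma:|\xi(g)-\zeta_c|\le\theta\}$. Its \emph{faces} are the sets where $\xi=\zeta_c\pm\theta$. A \emph{crossing} is a path in $\Sigma_\theta$ joining the two faces. Let $D\subset\Sigma_\theta$ be compact and disjoint from the faces, and let $T:D\to\Sigma$ be continuous. We say that $(D,T)$ \emph{stretches} if every crossing has a subpath in $D$ whose image under $T$ is a crossing. If $(D_1,T_1)$ and $(D_2,T_2)$ stretch, then so does $(D_1\cap T_1^{-1}D_2,\,T_2T_1)$.

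\begin{lem}\label{lem:fixed}
If $(D,T)$ stretches, then $T$ has a fixed point in $D$.
\end{lem}

\begin{proof}
The set $\Sigma_\theta$ is a compact, convex, metrizable subset of a locally convex space. In particular it is locally path connected. By the intermediate value theorem, every crossing meets the compact set
\[
E=\{g\in D:\xi(Tg)=\xi(g)\}.
\]
Define $\varphi=-\operatorname{dist}(\cdot,E)$ on the path components of $\Sigma_\theta\setminus E$ that meet the lower face, and $\varphi=\operatorname{dist}(\cdot,E)$ elsewhere. Then $\varphi$ is continuous and vanishes exactly on $E$. It is negative on the lower face and positive on the upper face.

By Dugundji's theorem \cite{Dug}, a continuous map from a closed subset of a metric space into a convex subset of a locally convex space extends continuously, with values in that convex set. Let $\tilde T:\Sigma_\theta\to\Sigma_\theta$ extend $T|_E$.

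Choose $g^\pm\in\Sigma$ with $\xi(g^\pm)=\zeta_c\pm2\theta$. For $g\in\Sigma_\theta$ and $|\xi'-\zeta_c|\le\theta$, let $\pi(g,\xi')$ be the unique point of the broken line $[g^-,g]\cup[g,g^+]$ at which $\xi=\xi'$. The map $\pi$ is continuous. Let $\Pi$ be the projection of $\R$ onto $[\zeta_c-\theta,\zeta_c+\theta]$. By the Schauder--Tychonoff theorem, the self-map
\[
g\longmapsto\pi\big(\tilde Tg,\ \Pi(\xi(g)-\varphi(g))\big)
\]
of $\Sigma_\theta$ has a fixed point $g$. It satisfies $\xi(g)=\Pi(\xi(g)-\varphi(g))$. The signs of $\varphi$ on the faces force $\varphi(g)=0$. Thus $g\in E$, and $g=\pi(Tg,\xi(Tg))=Tg$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:yes} and~\ref{th:chaos}]
\emph{Step 1 (Stretching).} Choose $\theta$ so small that the strict inequalities in (SL), and in (L) when it is assumed, hold with a margin $2\theta$. Define
\begin{align*}
D_{SL}&=\{g\in\Sigma_\theta\text{ of type }S:\ s(g)\in[s_1,s_2]\},& T_{SL}&=\Psi^2,\\
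D_L&=\{g\in\Sigma_\theta\text{ of type }L:\ s(g)\in[s_3,s_4]\},& T_L&=\Psi .
\end{align*}
These sets are compact because $\chi$ is continuous. Since $s_1,s_3>s_\kappa$, Lemma~\ref{lem:threshold}, applied with arbitrarily small margins, shows that $\xi=\zeta_c+o(1)$ on them. In particular they avoid the faces.

For $g\in D_{SL}$, Lemma~\ref{lem:return} gives $\xi(\Psi g)=\Phi^S_{s(g)}(\zeta_c)+o(1)\le\zeta_c-\theta$. Hence $\Psi g$ has type $L$, with exit abscissa $s_\kappa+o(1)$. So $T_{SL}$ is well defined and continuous. On the respective domains,
\begin{equation}\label{eq:images}
\xi(T_{SL}g)=\Phi^L_{s_\kappa}\Phi^S_{s(g)}(\zeta_c)+o(1),\qquad
\xi(T_Lg)=\Phi^L_{s(g)}(\zeta_c)+o(1).
\end{equation}

By Lemma~\ref{lem:threshold}, $\chi=\pm(w^\sharp-s_\kappa)+o(1)$ on the two faces. Every crossing therefore has a subpath in $D_{SL}$ along which $s$ runs between $s_1$ and $s_2$. By \eqref{eq:images} and (SL), the image of this subpath joins $\{\xi<\zeta_c-\theta\}$ to $\{\xi>\zeta_c+\theta\}$. A further subpath is thus mapped to a crossing, and $(D_{SL},T_{SL})$ stretches. Under (L), the same argument shows that $(D_L,T_L)$ stretches.

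\emph{Step 2 (Extreme amplitudes).} Make the choice (i) of Lemma~\ref{lem:choice}, with $s_2<s_\kappa+\eta/2$. By Lemma~\ref{lem:fixed}, $T_{SL}$ has a fixed point. It generates a periodic solution with two excursions per period. One has height in $[s_1-o(1),s_2+o(1)]$, and the other has height $\hat s_\kappa+o(1)$. Together with \eqref{eq:mu}, this proves Theorem~\ref{th:yes}.

\emph{Step 3 (Prescribed sequences).} Now make the choice (ii). A sequence without two consecutive letters $S$ is a concatenation of blocks $B_i\in\{L,SL\}$, $i\in\mathbb Z$. If it is periodic, apply Lemma~\ref{lem:fixed} to the composition of the maps $T_{B_i}$ over one period. This gives a periodic sequence of states with
\[
g_i\in D_{B_i},\qquad g_{i+1}=T_{B_i}g_i .
\]
A general sequence of blocks is a pointwise limit of periodic ones. Compactness of the two domains and a diagonal extraction give states with the same two properties.

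These states lie on a solution defined for all times. By Lemma~\ref{lem:return}, its excursions follow the prescribed sequence. The small oscillations have heights at most $s_2+o(1)$, and the spikes have heights at least $\hat s_4-o(1)$. This proves the first assertion of Theorem~\ref{th:chaos}, and the refinement for $\kappa=0$.

\emph{Step 4 (Entropy).} Along these solutions, each excursion rises above $s_1/2$, and $w$ falls below $w_\Sigma/2$ between consecutive excursions. Hence there is a fixed $\rho>0$ with the following property. If two of these solutions start from $\Sigma$ and their mean voltages stay within $\rho$ of each other, then their excursions match one to one and have the same types.

Each block lasts at most $C/a$ in the original time, and $dw/dt$ is bounded. The $2^k$ choices of the first $k$ blocks therefore give solutions that are pairwise $\rho/2$-separated in $W_2$, at some multiple of a fixed small time step below $C(k+1)/a$. The map for that time step has entropy at least a constant times $a$. Taking the step to be the inverse of an integer gives the same conclusion for the time-one map.
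\end{proof}

\section{Discussion}

In the regime (H), two effects of strong coupling occur on very different scales. The voltages are synchronized as soon as $J$ is large, with a variance $O(1/J)$. The network loses the ability to alternate spikes and small oscillations only at the threshold \eqref{eq:threshold}. In between, the extreme heights $s_\kappa$ and $\hat s_\kappa$ move continuously towards each other as $a\log J$ grows, and they meet at the upper fold. For $\lambda=4$, $\gamma=10$ and $a=0.005$, the number $\exp(R_*/(5a))$ is about $10^{57}$. This only illustrates the scale, since our results are asymptotic and do not identify the prefactor.

The factor $5$ can be traced through Proposition~\ref{prop:red}. The adaptation variable has variance close to $\eps/a$. Past activity changes this variance by a relative amount of order $\eps^2$. The change is passed to the variance of the voltage with another factor $\eps^2$, and then reaches the mean through the curvature of $N$.

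Several questions remain open. We make no claim about the stability of the solutions constructed here, or about the behavior of typical initial laws in the mixed-mode window. The case $\gamma<2c^2/3$ is not covered, because Lemma~\ref{lem:cubic} fails there.

The diffusion on the adaptation variable, introduced in \cite{QT} as a regularization, is essential to our construction. Without it, the same computation formally gives a memory term of the opposite sign, by which a spike favors the next one. Our theorems therefore do not explain the simulations of the transition in \cite{QT}, which concern finite networks without this noise. It would be interesting to know how many neurons are needed for the memory term to dominate finite-size fluctuations.

\end{document}
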